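# CHECKED DUAL THRESHOLDING FOR HIGH-DIMENSIONAL VARIABLE SELECTION AT THE OPTIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jeng and Daye proved that the covariance-thresholded lasso recovers the signs of $s$ true coefficients among $p$ when each predictor is sub-Gaussian, the covariance matrix is sparse and irrepresentable, and $n\gg s^2\log p$. We propose a polynomial-time method that needs no covariance sparsity and reduces $s^2$ to $s\log s$, and we show that no estimator does better. More generally, the optimal factor is $s$ for bounded predictors, $s\log s$ for sub-Gaussian ones, and $s^{q/(q-2)}$ for predictors with $q>2$ moments. No independence, joint tail bound, or small-ball condition is assumed. We also sharpen the theorem for the covariance-thresholded lasso itself and show where that estimator falls short.

*Key words and phrases:* Consistency, heavy tails, irrepresentable condition, minimax sample size, mirror descent, random design.

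## 1. Introduction

In observational studies, one can often bound the tails of each predictor while knowing little about their joint law. We ask how many observations variable selection then requires. Consider the linear model
$$Y=X^T\beta^*+\xi,\qquad X\in\mathbb R^p, \tag{1.1}$$
with $n$ independent observations collected in $(\mathbf X,\mathbf y)$ and noise variance at most $\sigma^2$. Let $S$ be the support of $\beta^*$, let $s=|S|\ge1$, and let $C$ be the complement of $S$. Write $\Sigma=E(XX^T)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Throughout, $\Sigma_{SS}$ is nonsingular and, for some $\epsilon\in(0,1]$,
$$\|\Sigma_{SS}^{-1}\|_\infty\le\bar D,\qquad \|\Sigma_{CS}\Sigma_{SS}^{-1}\|_\infty\le1-\epsilon,\qquad 0<\underline\rho\le|\beta_j^*|\le\bar\rho\quad(j\in S). \tag{1.3}$$
The middle inequality is the population irrepresentable condition (Tropp 2004; Zhao and Yu 2006).

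The covariance-thresholded lasso of Jeng and Daye (2011) minimizes
$$\beta^T\hat\Sigma_\nu\beta-2\beta^T\mathbf X^T\mathbf y/n+2\lambda\|\beta\|_1. \tag{1.2}$$
Here $\hat\Sigma_\nu$ comes from $\hat\Sigma=\mathbf X^T\mathbf X/n$ by an entrywise rule that zeroes off-diagonal entries of size at most $\nu$ and moves no entry by more than $\nu$. Let $d_{SS}$ and $d_{CS}$ be the largest numbers of nonzero entries in a row of $\Sigma_{SS}$ and of $\Sigma_{CS}$. After rescaling, their main theorem assumes $EX_j^{2k}\le k!$ for all $k$, and gives sign consistency when
$$n\gg\bar D^2(\bar\rho/\underline\rho)^2s^2\log p\qquad\text{and}\qquad n\gg\bar D^4d_{SS}^2d_{CS}^2\log p. \tag{1.4}$$

Sample sizes of order $s\log p$ are known under more information about the joint law. Wainwright (2009) treats Gaussian rows. Ndaoud and Tsybakov (2020) and Chen, Li, Tian and Zhu (2026) reach the optimal signal strength for independent sub-Gaussian entries. Lecué and Mendelson (2017) allow weaker moments under a small-ball condition. For bounded, well-conditioned designs, Candès and Plan (2011) and Kueng and Gross (2014) prove exact recovery without noise. To our knowledge, the sample size for sign recovery under (1.3) and coordinatewise tail bounds alone has not been determined.

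An example shows what can go wrong. Split the predictors into groups of size $s$, and let $\beta^*$ be constant on one group. Suppose every group sums to zero, except on rare occasions when the members of each group share a large value. The predictors can be uncorrelated and individually sub-Gaussian, and yet only one observation in about $s\log s$ is informative.

We show that this example is the worst case, by means of a procedure called *checked dual thresholding*. Let $\epsilon$ and $\bar D\ge16$ be fixed, let $s\le p^{1-\alpha}$ for a fixed $\alpha>0$, and let $\bar\rho/\underline\rho$ be at most polynomial in $p$. The minimax sample size then has the following order, attained in polynomial time.

| Class | Condition on each $X_j$ | Minimax sample size |
|---|---|---|
| (T1) | $\lvert X_j\rvert\le1$ | $(s+\sigma^2/\underline\rho^2)\log p$ |
| (T2) | $EX_j^{2k}\le k!$ for all $k$ | $(s\log(es)+\sigma^2/\underline\rho^2)\log p$ |
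| (T3) | $E\lvert X_j\rvert^q\le1$, for a fixed $q>2$ | $(s^{q/(q-2)}+\sigma^2/\underline\rho^2)\log p$ |

The closest algorithms are the following. Steinhardt, Wager and Liang (2014) threshold accumulated stochastic gradients, as we do. They need a stronger irrepresentable condition and a uniform gradient bound, which grows with $\|\beta^*\|_1$. Saad, Blanchard and Arlot (2020) study online matching pursuit under the usual condition, with bounded predictors and response. Osher et al. (2016) show, for a fixed irrepresentable design, that Bregman iterations avoid false positives until a stopping time. Lemma 5.2 below uses their mechanism.

Section 2 presents the method. Section 3 gives the sign consistency theorem, the lower bounds, and a comparison with (1.2). Section 4 concludes, and the Appendix contains the proofs.

## 2. Checked Dual Thresholding

The method takes $s,\bar D,\epsilon,\underline\rho,\bar\rho,\sigma$ and a truncation level $B\ge1$ as inputs. Put
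$$N=B^2\bar Ds,\qquad h=2\log(32p),\qquad \Lambda=10h/\epsilon.$$

### 2.1. Truncation and Thresholding Operators

Let $\psi_a$ clip each coordinate to $[-a,a]$, and let $\tilde X=\psi_B(X)$. The *score* of an observation at $\beta$ is
$$g(\beta)=\tilde X(Y-X^T\beta).$$
The residual uses the untruncated predictors, so the mean score vanishes at $\beta^*$. Define
$$\Phi(z)=\log\Big\{\frac1p\sum_{j=1}^p\cosh\big((|z_j|-\Lambda)^+\big)\Big\}.$$
The map $\nabla\Phi$ is a thresholding operator: its $j$th coordinate is zero when $|z_j|\le\Lambda$. It is a thresholded form of the exponentiated-gradient map of Kivinen and Warmuth (1997).

### 2.2. Computations

A *run* with input $(\beta^0,\lambda,m)$ uses $m$ new observations. Let $T=\operatorname{supp}(\beta^0)$, $\eta=2\Lambda/(m\lambda)$ and $z_0=\theta_0=0$. For $t=1,\dots,m$, compute
$$\beta_t=\beta^0+\theta_{t-1}+\frac{\nabla\Phi(z_{t-1})}{8\eta B^2},\qquad 
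\theta_t=\theta_{t-1}+\frac{(g_t)_T}{4sB^2},\qquad 
z_t=z_{t-1}+\psi_1(\eta g_t). \tag{2.1}$$
Here $g_t$ is the score of observation $t$ at $\beta_t$, and $(g_t)_T$ is $g_t$ with the coordinates outside $T$ set to zero. Thus $\theta$ refits the variables already selected, while $z$ admits new ones. Write $\bar\beta_t=t^{-1}\sum_{k\le t}\beta_k$. The output of the run is $\bar\beta_m$.

The length that a run needs depends on the unknown coefficients, so we let a holdout sample decide it. Set
$$\lambda_*=\underline\rho/(2\bar D),\qquad \lambda_\circ=\max(\lambda_*,\sigma/\sqrt N).$$
Let $L\ge0$ be the least integer with $2^L\lambda_\circ\ge s\bar\rho$, and let $\lambda_i=2^{L-i}\lambda_\circ$ for $0\le i\le L$. Put
$$b=\lceil10^5N/\epsilon^2\rceil,\qquad m_*=\lceil10^6hN\lambda_\circ^2/(\epsilon\lambda_*)^2\rceil.$$
Let $K$ be the least odd integer with $K\ge10^5(L+h+\log b)$, and let $n_1=2Kb+m_*$.

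**ALGORITHM: Checked Dual Thresholding**

1. Split $n_1$ observations into $K$ holdout blocks and $K$ training blocks, each of size $b$, and $m_*$ final observations. Let $\hat G(\beta)$ be the coordinatewise median of the $K$ holdout block means of $g(\beta)$. Set $\beta^{(0)}=0$.
2. At stage $i=1,\dots,L$, perform runs with input $(\beta^{(i-1)},\lambda_i,kb)$ for $k=1,2,4,\dots$, each on the next $k$ unused training blocks, until a run passes the check
$$\|z_t\|_\infty\le\Lambda+h,\qquad\|z_t-\eta t\,\hat G(\bar\beta_t)\|_\infty\le2h\qquad\text{for all }t\le kb. \tag{2.2}$$
Call its output $\beta^{(i)}$. If the blocks run out, return $0$.
3. Return the output of a run with input $(\beta^{(L)},\lambda_*,m_*)$ on the final observations.
4. Carry out Steps 1–3 on $J$ disjoint subsamples, where $J$ is the largest odd integer with $Jn_1\le n$. Let $\hat\beta$ be the coordinatewise median of the results. If $n<n_1$, set $\hat\beta=0$.

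The cost is $O(n^2p)$ operations. Several components are standard. The median of means goes back to Nemirovsky and Yudin (1983), and our treatment of clipped sums follows Catoni (2012). Staged sparse stochastic optimization appears in Agarwal, Negahban and Wainwright (2012). Reusing a holdout that reveals few bits is an idea of Blum and Hardt (2015) and Dwork et al. (2015).

## 3. Theoretical Results on Variable Selection

Call a vector *clean* if it vanishes on $C$, and write $\|v\|_\Sigma^2=v^T\Sigma v$. We assume
$$\max_jEX_j^2\le1,\qquad E(\xi\mid X)=0,\qquad E(\xi^2\mid X)\le\sigma^2, \tag{3.1}$$
which implies $\bar D\ge1$. The truncation level must satisfy
$$\max_jE\{X_j^2\,1(|X_j|>B)\}\le\frac{\epsilon}{16\bar Ds}. \tag{3.2}$$
Such a $B$ exists for every design satisfying (3.1). With $\Gamma=E(\tilde XX^T)$ and $v=\beta^*-\beta$, we have
$$Eg(\beta)=\Gamma v,\qquad Eg_j(\beta)^2\le B^2\|v\|_\Sigma^2+\sigma^2,\qquad|\Gamma_{ij}|\le1. \tag{3.3}$$

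### 3.1. Sign Consistency of Checked Dual Thresholding

Conditions (1.3), (3.1) and (3.2) are in force in this subsection. We first show that truncation preserves irrepresentability.

**Lemma 3.1.** *Let $A$ be a $p\times p$ matrix such that the absolute row sums of $(A-\Sigma)_{\cdot S}$ and the absolute column sums of $(A-\Sigma)_{SS}$ are at most $\epsilon/(8\bar D)$. Then every clean $v$ satisfies*

(a) $\|(Av)_C\|_\infty\le(1-3\epsilon/4)\|(Av)_S\|_\infty$;

(b) $\|v\|_\infty\le\frac87\bar D\|Av\|_\infty$ *and* $\|v\|_\Sigma^2\le2\bar Ds\|Av\|_\infty^2$;

(c) $\|v\|_2^2\le\bar D\|v\|_\Sigma^2$ *and* $v^TAv\ge\frac78\|v\|_\Sigma^2$.

*The matrix $A=\Gamma$ satisfies the hypothesis.*

Next, consider one run. The population counterpart of $z_t$ is
$$\mu_t=\eta\sum_{k\le t}\Gamma(\beta^*-\beta_k)=\eta t\,\Gamma(\beta^*-\bar\beta_t),\qquad\mu_0=0.$$
We use two properties of a run.

- It is *sound* if, for all $t\le m$, $\beta_t$ is clean and $\|\mu_t\|_\infty\le2\Lambda$.
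- It is *regular* if, for all $t\le m$, $\beta_t$ is clean, $\|z_t\|_\infty\le\Lambda+h$ and $\|z_t-\mu_t\|_\infty\le h$.

A regular run is sound. The output of a sound run is clean and satisfies $\|\Gamma(\beta^*-\bar\beta_m)\|_\infty\le\lambda$.

**Lemma 3.2.** *Fix a clean $\beta^0$ with support $T$, and put*
$$W=\frac{4NB^2}{m}\|\beta^*-\beta^0\|_\Sigma^2+2B^2\lambda\|\beta^*_{S\setminus T}\|_1+2\sigma^2.$$
*Then the run with input $(\beta^0,\lambda,m)$ satisfies*
$$P(\text{not regular})\le\frac1{16}+\frac{3200\,hW}{\epsilon^2m\lambda^2},\qquad 
E\big\{B^2\|\beta^*-\bar\beta_m\|_\Sigma^2\,1(\text{sound})\big\}\le W.$$

Only variables not currently selected enter the middle term of $W$. As a result, the cost charged to each variable forms a geometric series over the stages, which leads to the next lemma.

**Lemma 3.3.** *With probability at least $0.97$, Step 2 completes all $L$ stages, $\beta^{(L)}$ is clean, and $\|\Gamma(\beta^*-\beta^{(L)})\|_\infty\le\lambda_\circ$.*

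We can now state the main result.

**Theorem 3.1.** *Assume (1.3), (3.1) and (3.2), and define*
$$n^*=\frac1{\epsilon^2}\left\{B^2\bar Ds\,\log\frac{2pB\bar D\bar\rho}{\epsilon\underline\rho}+\frac{\bar D^2\sigma^2}{\underline\rho^2}\log(2p)\right\}.$$
*There is an absolute constant $c>0$ such that, for every $n$,*
$$P\{\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)\}\ge1-2\exp(-cn/n^*).$$
*In particular, $\hat\beta$ is sign consistent whenever $n/n^*\to\infty$. In classes (T1), (T2) and (T3), one may take, respectively,*
$$B^2=1,\qquad B^2=4\log(128\bar Ds/\epsilon),\qquad B^2=(16\bar Ds/\epsilon)^{2/(q-2)}.$$

Compare this with (1.4), which concerns class (T2) with $\epsilon$ fixed. The factor $(\bar Ds)^2$ becomes $\bar Ds\log(e\bar Ds)$, the ratio $\bar\rho/\underline\rho$ moves inside the logarithm, and the covariance sparsity condition disappears.

Condition (1.4) does not display $\sigma$, although Theorem 3.2(b) shows that $\sigma$ must be restricted. If $\sigma=O(s\bar\rho)$, as the original proof implicitly requires, the first half of (1.4) alone implies $n/n^*\to\infty$.

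### 3.2. Lower Bounds for All Estimators

Let $\phi(x)$ equal $x$, $x\log(ex)$ and $x^{q/(q-2)}$ in classes (T1), (T2) and (T3), respectively.

**Theorem 3.2.** *Fix one of the three classes, and let $\bar D\ge16$ and $p\ge16s$. In each part below there is a mean-zero law of $X$ in the class, together with a finite family of vectors $\beta^*$. Each vector satisfies (1.3), with $\Sigma_{CS}=0$ and all nonzero entries equal to $\underline\rho$. The estimator may know the law of $X$.*

(a) *Let $G=\lfloor p/s\rfloor$. If $n\le c\,\phi(\bar Ds)\log G$, every estimator recovers the support of some member of the family with probability at most $G^{-1/2}$. This holds for any noise independent of $X$, including $\xi=0$. The constant $c>0$ depends at most on $q$, and $\Sigma=I/16$ when $\bar D=16$.*

(b) *Let $\xi\sim N(0,\sigma^2)$ be independent of $X$. If $n\le\bar D\sigma^2\underline\rho^{-2}\log(p-s+1)$, every estimator recovers the support of some member of the family with probability at most $3/4$.*

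Part (b) is the usual Fano argument. Part (a) is related to the observation of Wang, Wainwright and Ramchandran (2010) that very sparse designs leave few observations informative. Here the loss comes from dependence among the predictors.

Let $n_{\min}$ be the least $n$ at which some estimator recovers the signs with probability at least $7/8$, uniformly over the models in a given class that satisfy (1.3) and (3.1). Theorems 3.1 and 3.2 immediately give the following.

**Corollary 3.1.** *Fix $\alpha\in(0,1)$. If $\bar D\ge16$, $s\le\min(p^{1-\alpha},p/16)$ and $\bar D\bar\rho/\underline\rho\le p^{1/\alpha}$, then*
$$\Big\{\phi(\bar Ds)+\frac{\bar D\sigma^2}{\underline\rho^2}\Big\}\log p\ \lesssim\ n_{\min}\ \lesssim\ \Big\{\phi(\bar Ds)+\frac{\bar D^2\sigma^2}{\underline\rho^2}\Big\}\log p,$$
*with constants depending only on $\alpha$, $\epsilon$ and $q$.*

The first terms agree for every such $\bar D$. For fixed $\bar D$, both terms agree, which gives the table in Section 1.

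### 3.3. Comparison with the Covariance-Thresholded Lasso

The guarantee for (1.2) can also be improved, though not uniformly over $\Sigma$. The criterion need not be convex, so we follow Jeng and Daye in allowing local minimizers.

**Theorem 3.3.** *Assume (1.3) with $\epsilon$ fixed, class (T2), and $\xi\sim N(0,\sigma^2)$ independent of $X$. Let $p\to\infty$, $p>2s$ and $\log p=o(n)$. Suppose $c_0\sqrt{\log p/n}\le\nu=O(\sqrt{\log p/n})$, where $c_0$ is a large absolute constant.*

(a) *Put $d=\max(d_{SS},d_{CS})$, $\omega=\min\{s^2,ds\log(es)\}$ and $\delta_n=(\bar\rho\sqrt\omega+\sigma)\sqrt{\log p/n}$. If $\lambda/\delta_n\to\infty$ and $\bar D\lambda/\underline\rho\to0$, then with probability tending to one, (1.2) has a strict local minimizer with the signs of $\beta^*$.*

(b) *For $s\ge2$, there is a Gaussian design with $\Sigma_{CS}=0$, $\bar D=4$ and $\bar\rho=2\underline\rho$ for which the following holds. If $n\le s^2\log p$, then with probability tending to one, no $\lambda\ge0$ gives a local minimizer of (1.2) with the signs of $\beta^*$.*

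Thus the covariance-thresholded lasso attains the optimal order when $d$, $\bar D$ and $\bar\rho/\underline\rho$ are bounded. By part (b), however, the factor $s^2$ in (1.4) cannot be lowered for that estimator in general.

## 4. Conclusion and Further Discussions

Under the irrepresentable condition, the tails of the individual predictors determine the worst-case cost of variable selection. For fixed $\bar D$, covariance sparsity does not change its order: the lower bound holds with a known diagonal $\Sigma$, while the upper bound allows an unknown dense one.

Some questions remain. When $\bar D$ grows, the noise terms in Corollary 3.1 differ by a factor $\bar D$. We do not claim optimal dependence on $\epsilon$ or on the error probability. The procedure also uses the model parameters as inputs, and its constants were chosen for ease of proof. We have not studied it numerically.

## 5. Appendix

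### 5.1. Preliminary Lemmas

**Lemma 5.1.** *We have $\Phi\ge0=\Phi(0)$, $\|\nabla\Phi\|_1\le1$, and $\|z\|_\infty\le\Lambda+h/2+\Phi(z)$. If a random vector $U$ has $EU_j^2\le V$ for all $j$, then*
$$E\Phi(z+\psi_1(U))\le\Phi(z)+\langle\nabla\Phi(z),EU\rangle+2V,\qquad 
Ee^{\pm\psi_1(U_j)}\le e^{\pm EU_j+V}.$$

*Proof.* Let $f(x)=\cosh((|x|-\Lambda)^+)$. Then $f\ge1$, $f(x)\ge e^{|x|-\Lambda}/2$ and $|f'|\le f$, which give the first three claims.

The derivative $f'$ is locally Lipschitz, and $f''\le f$ almost everywhere. For $|y|\le1$ we have $f(x+y)\le ef(x)$, so Taylor's formula gives
$$f(x+y)\le f(x)+f'(x)y+\tfrac e2f(x)y^2.$$
Summing over coordinates and using $\log(1+x)\le x$, we obtain, for $\|y\|_\infty\le1$,
$$\Phi(z+y)\le\Phi(z)+\langle\nabla\Phi(z),y\rangle+\frac e2\,\frac{\sum_jf(z_j)y_j^2}{\sum_jf(z_j)}.$$
Take $y=\psi_1(U)$, and use $\psi_1(x)^2\le x^2$, $|\psi_1(x)-x|\le x^2/4$ and $e/2+1/4<2$.

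The last claim follows from $e^{\psi_1(x)}\le1+x+x^2$. This is standard for $|x|\le1$ and immediate for $|x|>1$. ∎

**Lemma 5.2.** *In a run, suppose that $\beta^0,\beta_1,\dots,\beta_t$ are clean for some $0\le t<m$, that $\|z_t\|_\infty\le\Lambda+h$, and that $\|z_t-\mu_t\|_\infty\le3h$. Then $\beta_{t+1}$ is clean.*

*Proof.* The vector $\mu_t$ is $\Gamma$ applied to a clean vector. By Lemma 3.1(a) and $\epsilon\Lambda=10h$,
$$\|(z_t)_C\|_\infty\le(1-3\epsilon/4)(\Lambda+4h)+3h\le\Lambda-7.5h+7h<\Lambda.$$
Hence $\nabla\Phi(z_t)$ is clean. So is $\theta_t$, since it is supported on $T$. ∎

### 5.2. Proof of Lemma 3.1

Let $a=\|(\Sigma v)_S\|_\infty$. Condition (1.3) gives $\|v\|_\infty\le\bar Da$ and $\|(\Sigma v)_C\|_\infty\le(1-\epsilon)a$. Hence $\|(A-\Sigma)v\|_\infty\le\epsilon a/8$, and
$$\|(Av)_S\|_\infty\ge(1-\epsilon/8)a,\qquad\|(Av)_C\|_\infty\le(1-7\epsilon/8)a.$$
These prove (a). Together with $\|v\|_\Sigma^2\le\|v\|_1a\le\bar Dsa^2$, they also prove (b).

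The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Applying this to $\Sigma_{SS}^{-1}$ gives $\|v\|_2^2\le\bar D\|v\|_\Sigma^2$. Applying it to $(A-\Sigma)_{SS}$ then gives $|v^T(A-\Sigma)v|\le\|v\|_\Sigma^2/8$. This proves (c).

Finally, considering which of $|X_i|$ and $|X_j|$ is larger shows that
$$|(X_j-\tilde X_j)X_i|\le X_j^21(|X_j|>B)+X_i^21(|X_i|>B).$$
By (3.2), every entry of $\Gamma-\Sigma$ therefore has absolute value at most $\epsilon/(8\bar Ds)$. ∎

### 5.3. Proof of Lemma 3.2

Let $E_{t-1}$ denote expectation given the first $t-1$ observations of the run. These observations determine $\beta_t$ and $\mu_t$. Write $\beta^*-\beta^0=u+w$, where $u$ is supported on $T$ and $w=\beta^*_{S\setminus T}$. Put
$$v_t=\beta^*-\beta_t,\qquad V_t=B^2\|v_t\|_\Sigma^2+\sigma^2,\qquad 
\Psi_t=\frac{\Phi(z_t)}{4\eta^2}+4sB^4\|\theta_t-u\|_2^2.$$
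By (3.3) and induction, all iterates have finite second moments. By (2.1),
$$w-v_t=\theta_{t-1}-u+\frac{\nabla\Phi(z_{t-1})}{8\eta B^2}. \tag{5.1}$$

*Step 1: the potential inequality.* Apply Lemma 5.1 to the first term of $\Psi_t$, and expand the square in the second. Using (3.3), $|T|\le s$ and (5.1), we get
$$E_{t-1}\Psi_t-\Psi_{t-1}\le2B^2\langle w-v_t,\Gamma v_t\rangle+\tfrac12V_t+\tfrac14V_t.$$
If $\beta_t$ is clean, Lemma 3.1(c) gives $2B^2v_t^T\Gamma v_t\ge\frac74(V_t-\sigma^2)$. In that case,
$$E_{t-1}\Psi_t-\Psi_{t-1}+V_t\le2B^2\langle w,\Gamma v_t\rangle+2\sigma^2. \tag{5.2}$$

Let $\tau$ be the largest $t\in\{0,\dots,m\}$ such that, for all $1\le k\le t$, $\beta_k$ is clean and $\|\mu_k\|_\infty\le2\Lambda$. The event $\{\tau\ge t\}$ depends only on the first $t-1$ observations, so $\tau$ is a stopping time. For any stopping time $\kappa\le\tau$,
$$\sum_{t\le\kappa}\langle w,\Gamma v_t\rangle=\langle w,\mu_\kappa\rangle/\eta\le m\lambda\|w\|_1.$$
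Also $\Psi_0\le4NB^2\|\beta^*-\beta^0\|_\Sigma^2$ by Lemma 3.1(c). Summing (5.2) up to $\kappa$ gives
$$E\Big(\Psi_\kappa+\sum_{t\le\kappa}V_t\Big)\le mW. \tag{5.3}$$
The run is sound exactly when $\tau=m$. By convexity, $B^2\|\beta^*-\bar\beta_m\|_\Sigma^2\le m^{-1}\sum_{t\le m}V_t$. Taking $\kappa=\tau$ proves the second assertion of the lemma.

*Step 2: two likely events.* By Lemma 5.1, for each $j$ and each sign,
$$\exp\Big\{\pm(z_t-\mu_t)_j-\eta^2\sum_{k\le t}V_k\Big\}$$
is a nonnegative supermartingale starting at 1. By the maximal inequality, except with probability $2pe^{-h/2}=1/16$,
$$\|z_t-\mu_t\|_\infty\le h/2+\eta^2\sum_{k\le t}V_k\qquad\text{for all }t\le m. \tag{5.4}$$

Now let $\kappa$ be the minimum of $\tau$ and the first $t$ with $\|z_t\|_\infty>\Lambda+h$. By (5.3) and Markov's inequality,
$$4\eta^2\Big(\Psi_\kappa+\sum_{t\le\kappa}V_t\Big)<h/2 \tag{5.5}$$
except with probability at most $8\eta^2mW/h=3200hW/(\epsilon^2m\lambda^2)$. This bound is at least $32\Lambda\eta\|w\|_1/h$. We may therefore assume $\eta\|w\|_1\le1$, since otherwise the first assertion is trivial.

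*Step 3: regularity.* Suppose (5.4) and (5.5) hold. Then $\Phi(z_\kappa)<h/2$, so $\|z_\kappa\|_\infty<\Lambda+h$ by Lemma 5.1. It follows that $\kappa=\tau$, and
$$\|z_t\|_\infty\le\Lambda+h,\qquad\|z_t-\mu_t\|_\infty\le h\qquad(t\le\tau).$$

It remains to show that $\tau=m$. Suppose $\tau<m$. Lemma 5.2 shows that $\beta_{\tau+1}$ is clean. By (5.5),
$$\eta\|\theta_\tau-u\|_1\le\eta\sqrt s\,\|\theta_\tau-u\|_2\le\sqrt{h/32}.$$
Using (5.1) and $|\Gamma_{ij}|\le1$, we obtain
$$\|\mu_{\tau+1}-\mu_\tau\|_\infty\le\eta\|v_{\tau+1}\|_1\le1+\sqrt{h/32}+1/8\le h.$$
Hence $\|\mu_{\tau+1}\|_\infty\le\Lambda+3h\le2\Lambda$, contradicting the definition of $\tau$. ∎

### 5.4. Proof of Lemma 3.3

*Step 1: the holdout stays accurate.* For a clean $\beta$, let $a(\beta)=\max\{\|\Gamma(\beta^*-\beta)\|_\infty,\lambda_\circ\}$. Call a run *accurately checked* if
$$\|\hat G(\beta)-\Gamma(\beta^*-\beta)\|_\infty\le\epsilon\,a(\beta)/20 \tag{5.6}$$
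at each of its averages $\beta=\bar\beta_t$ that is clean.

Fix a clean $\beta$. By (3.3), Lemma 3.1(b) and $\sigma^2\le N\lambda_\circ^2$, we have $Eg_j(\beta)^2\le3Na(\beta)^2$. By Chebyshev's inequality, a given coordinate of a block mean exceeds the tolerance in (5.6) with probability at most $1200N/(\epsilon^2b)<1/64$. The median does so only if more than half of the blocks do. Hence (5.6) fails with probability at most $p\,2^K64^{-K/2}=p\,4^{-K}$.

Condition on the training data. A run is then determined by the outcomes of the earlier checks, which form a binary string of length less than $K$. So there are fewer than $2^K$ possible runs. Each has at most $Kb$ averages, and this list does not depend on the holdout. By a union bound, all runs in Step 2 of the algorithm are accurately checked, except with probability $pKb\,2^{-K}\le0.01$.

*Step 2: what the check does.* Consider an accurately checked run with a clean starting point. We claim that
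$$\text{regular}\ \Longrightarrow\ \text{passes (2.2)}\ \Longrightarrow\ \text{sound}. \tag{5.7}$$
Write $\hat\mu_t=\eta t\,\hat G(\bar\beta_t)$. Since $\eta t\lambda_\circ\le2\Lambda$, whenever $\bar\beta_t$ is clean we have
$$\|\hat\mu_t-\mu_t\|_\infty\le\frac\epsilon{20}\max(\|\mu_t\|_\infty,2\Lambda). \tag{5.8}$$
In a regular run the right side equals $h$, which proves the first implication.

For the second, suppose the run passes and $\beta_1,\dots,\beta_t$ are clean, as is true for $t=1$. Then $\|\hat\mu_t\|_\infty\le\Lambda+3h\le1.3\Lambda$. If $\|\mu_t\|_\infty>2\Lambda$, (5.8) would give $\|\hat\mu_t\|_\infty>1.9\Lambda$. So $\|\mu_t\|_\infty\le2\Lambda$, and (5.8) and (2.2) give $\|z_t-\mu_t\|_\infty\le3h$. By Lemma 5.2 the next iterate, if there is one, is clean. Induction proves (5.7).

*Step 3: the cost of one stage.* Extend the training sample to infinitely many blocks. Modify the procedure so that it halts after the first run that is not accurately checked. Such a run does not complete its stage, but its blocks are counted.

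By (5.7) and induction, every completed stage gives a clean $\beta^{(i)}$ with
$$\|\Gamma(\beta^*-\beta^{(i)})\|_\infty\le\lambda_i. \tag{5.9}$$
This also holds for $i=0$, because $\|\Gamma\beta^*\|_\infty\le s\bar\rho\le\lambda_0$.

By Lemma 3.1(b), any $j\in S$ outside the support of $\beta^{(i-1)}$ has $|\beta_j^*|\le3\bar D\lambda_i$. Define the nonrandom quantities
$$r_i=\sum_{j\in S}|\beta_j^*|\,1(|\beta_j^*|\le3\bar D\lambda_i),\qquad 
a_i=\frac{2h}N\Big(\frac{B^2r_i}{\lambda_i}+\frac{\sigma^2}{\lambda_i^2}\Big).$$
Summing a geometric series for each $j$ gives $\sum_ir_i/\lambda_i\le6\bar Ds$. Also $\sum_i\sigma^2/\lambda_i^2\le4N/3$. Therefore
$$\sum_{i=1}^La_i\le15h. \tag{5.10}$$

Let
$$x_i=\frac{hB^2\|\beta^*-\beta^{(i)}\|_\Sigma^2}{N\lambda_i^2},$$
with $x_i=0$ if stage $i\ge1$ is not completed. Lemma 3.1(b) gives $x_0\le2h$.

Each run uses new observations, so Lemma 3.2 applies conditionally on the holdout and all earlier runs. For a run on $k$ blocks at stage $i$,
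$$\frac{hW}{N\lambda_i^2}\le a_i+\frac{16N}{kb}\,x_{i-1}\le a_i+\frac{x_{i-1}}{16k}. \tag{5.11}$$
The run therefore fails to be regular with probability at most
$$\frac1{16}+0.032\Big(\frac{a_i}k+\frac{x_{i-1}}{k^2}\Big).$$
This is below $1/4$ once $k\ge k_i:=1+a_i+\sqrt{x_{i-1}}$.

By (5.7), a regular run is the last run of its stage. Let $k'<2k_i$ be the first power of two that is at least $k_i$. Given the past, the expected number of blocks used at stage $i$ is at most
$$k'+\sum_{l\ge0}2^lk'4^{-l}=3k'\le6k_i. \tag{5.12}$$
The same quantity bounds the expected number of runs.

*Step 4: the total cost.* A run that completes a stage is sound. Sum the second bound of Lemma 3.2 over $k=1,2,4,\dots$, weighting each term by the probability that the run takes place. By (5.11) and (5.12),
$$E(x_i\mid\text{past})\le6k_ia_i+\frac{x_{i-1}}8\le\Big\{\tfrac12\sqrt{x_{i-1}}+6(1+a_i)\Big\}^2.$$
Jensen's inequality gives $E\sqrt{x_i}\le\frac12E\sqrt{x_{i-1}}+6(1+a_i)$. With (5.10), this yields
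$$\sum_{i=0}^LE\sqrt{x_i}\le2\sqrt{2h}+12(L+15h)\le12L+182h.$$
By (5.12), the expected total number of blocks is at most
$$6(13L+197h)\le1200(L+h)\le0.012K.$$
So the modified procedure uses more than $K$ blocks with probability at most $0.012$. Outside this event and the exceptional event of Step 1, it never halts early and coincides with Step 2 of the algorithm. Then (5.9) with $i=L$ proves the lemma. ∎

### 5.5. Proof of Theorem 3.1

Condition on the holdout and training data, and suppose the event of Lemma 3.3 occurs. For the final run, Lemma 3.1(b) and $m_*\ge10^6N$ give
$$W\le\frac{8N^2\lambda_\circ^2}{m_*}+\frac{16}7N\lambda_*\lambda_\circ+2N\lambda_\circ^2\le5N\lambda_\circ^2.$$
By Lemma 3.2, this run is regular except with probability $1/16+0.016$. Its output is then clean and, by Lemma 3.1(b), lies within $\frac87\bar D\lambda_*<\underline\rho$ of $\beta^*$ in every coordinate. Thus Steps 1–3 give the correct signs except with probability $0.03+1/16+0.016<1/8$.

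The median in Step 4 has the correct signs whenever more than half of the copies do. Since $J\ge n/n_1-2$, its error probability is at most
$$2^J8^{-J/2}=2^{-J/2}\le2\cdot2^{-n/(2n_1)}.$$
The last bound holds trivially when $n<n_1$.

Next, $L\le1+\log_2(2\bar Ds\bar\rho/\underline\rho)$, $s\le p$, and $N\lambda_\circ^2/\lambda_*^2\le N+4\bar D^2\sigma^2/\underline\rho^2$. Hence $n_1=2Kb+m_*$ is at most an absolute multiple of $n^*$.

It remains to verify (3.2) for the stated values of $B$. In class (T1), its left side is zero. In class (T3), it is at most $B^{2-q}$. In class (T2), $Ee^{X_j^2/2}\le2$ and $x^21(|x|>B)\le4e^{x^2/2-B^2/4}$, so it is at most $8e^{-B^2/4}$. ∎

### 5.6. Proof of Theorem 3.2

(a) In the three classes, define $a\ge1$ by
$$a^2=1,\qquad a^2=\log(\bar Ds/2),\qquad a^2=(\bar Ds/2)^{2/(q-2)},$$
respectively. Let $\pi=1/(a^2\bar Ds)\le1/16$. Then $1/\pi\ge2c\,\phi(\bar Ds)$ for some $c>0$ depending at most on $q$.

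Choose disjoint sets $S_1,\dots,S_G$ of size $s$, and let $H=\mathbf 1\mathbf 1^T/s$. Let $\zeta_l\in\{\pm1\}$ and $U_l\in\{\pm1\}^s$, $l\le G$, be independent and uniform. Using one independent coin for all the groups, set
$$X_{S_l}=\begin{cases}a\zeta_l\mathbf 1\quad\text{for all }l,&\text{with probability }\pi,\\[2pt]
(I-H)U_l/(4\sqrt{1-\pi})\quad\text{for all }l,&\text{with probability }1-\pi.\end{cases}$$
Any remaining coordinates are independent and uniform on $\{\pm1/4\}$.

The vector $X$ has mean zero, and distinct groups are uncorrelated. Within a group,
$$\Sigma_{S_lS_l}=\frac{I-H}{16}+\frac H{\bar D},\qquad\Sigma_{S_lS_l}^{-1}=16I+(\bar D-16)H.$$
The inverse has absolute row sums $\bar D$. Hence each $\beta^*=\underline\rho\mathbf 1_{S_l}$ satisfies (1.3), and $\Sigma=I/16$ when $\bar D=16$.

In the second branch, $|X_j|\le2^{-1/2}$. So (T1) holds when $a=1$, and for every $r\ge2$,
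$$E|X_j|^r\le\frac12+\frac{a^{r-2}}{\bar Ds}.$$
This gives (T3) directly. It gives (T2) because $a^{2k-2}\le(k-1)!\,e^{a^2}=(k-1)!\,\bar Ds/2$.

Let $R\sim\operatorname{Bin}(n,\pi)$ count the observations from the first branch. On those observations $X^T\beta^*=\pm as\underline\rho$, and on all others $X^T\beta^*=0$. Fix the design, the noise, and any randomization used by the estimator. As $l$ varies, the data take at most $2^R$ values, so the estimator is correct for at most $2^R$ indices $l$. Its average success probability is therefore at most
$$\frac{E2^R}G=\frac{(1+\pi)^n}G\le\frac{e^{n\pi}}G\le G^{-1/2}.$$

(b) Let the $X_j$ be independent and uniform on $\{\pm\bar D^{-1/2}\}$. This law belongs to all three classes. Take the $p-s+1\ge16$ vectors equal to $\underline\rho$ on $\{1,\dots,s-1\}\cup\{j\}$, for $j\ge s$, and zero elsewhere.

Each resulting law of the sample has Kullback–Leibler divergence $n\underline\rho^2/(2\bar D\sigma^2)$ from the law with coefficient vector $\underline\rho\mathbf 1_{\{1,\dots,s-1\}}$. By Fano's inequality, the average success probability is at most
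$$\frac{n\underline\rho^2/(2\bar D\sigma^2)+\log2}{\log(p-s+1)}\le\frac34.\qquad∎$$

### 5.7. Proof of Theorem 3.3

We use the following consequence of Bernstein's inequality (van der Vaart and Wellner 1996, Lemma 2.2.11). If $E|Z|^k\le k!\,VM^{k-2}$ for all integers $k\ge2$, then with probability at least $1-2e^{-x}$ the mean of $n$ independent copies is within an absolute multiple of $\sqrt{Vx/n}+Mx/n$ of $EZ$.

Applied to $X_iX_j$ and $X_j\xi$, it shows that, with probability tending to one,
$$\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le c_1\sqrt{\frac{\log p}n},\qquad
\Big\|\frac{\mathbf X^T\boldsymbol\xi}n\Big\|_\infty\le c_1\sigma\sqrt{\frac{\log p}n}, \tag{5.13}$$
where $c_1$ is absolute. Take $c_0=c_1+1$ and write $A=\hat\Sigma_\nu$.

(a) As in Bickel and Levina (2008), on (5.13) the matrix $A$ vanishes wherever $\Sigma$ does, and is within $2\nu$ of $\Sigma$ elsewhere. Since $d^2\le\omega$, we have $\bar Dd\nu=O(\bar D\delta_n/\bar\rho)\to0$. So Lemma 3.1 applies to $A$ for large $n$, and $\|(A-\Sigma)\beta^*\|_\infty\le2d\nu\bar\rho=O(\delta_n)$.

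We next show that
$$\|(\hat\Sigma-\Sigma)\beta^*\|_\infty=O_p(\delta_n). \tag{5.14}$$
If $\omega=s^2$, this follows from (5.13). Otherwise, put $U=X^T\beta^*$, $a=s\bar\rho$ and $t^2=4\log(es)$. Then $EU^2\le ds\bar\rho^2$. By Minkowski's inequality, $U/a$ satisfies the moment bounds of (T2). Thus the event $\{|X_j|\le t,\ |U|\le at\}$ fails with probability at most $4e^{-t^2/2}\le s^{-2}$.

Split on this event, and use the Cauchy–Schwarz inequality and $(2k)!\le4^k(k!)^2$ on its complement. For $k\ge2$,
$$E|X_jU|^k\le t^2ds\bar\rho^2(at^2)^{k-2}+s^{-1}(2a)^kk!\le2\,k!\,t^2ds\bar\rho^2(at^2)^{k-2}.$$
Bernstein's inequality and a union bound over $j$ now give (5.14), because $\omega\log p/n\to0$.

It follows that $r=\mathbf X^T\mathbf y/n-A\beta^*$ satisfies $\|r\|_\infty=o_p(\lambda)$. Let $v$ be the clean solution of $(Av)_S=r_S-\lambda\operatorname{sgn}(\beta_S^*)$. By Lemma 3.1, with probability tending to one,
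$$\|v\|_\infty\le\tfrac87\bar D(\lambda+\|r\|_\infty)<\underline\rho,$$
$$\|(r-Av)_C\|_\infty\le\|r\|_\infty+(1-3\epsilon/4)(\lambda+\|r\|_\infty)<\lambda.$$
So $\beta^*+v$ has the correct signs and satisfies the first-order conditions for (1.2), strictly on $C$. A small perturbation $\Delta$ changes the criterion by at least $\Delta^TA\Delta+\gamma\|\Delta_C\|_1$ for some $\gamma>0$. Since $A_{SS}$ is positive definite, this is positive for all small $\Delta\ne0$.

(b) Let $X\sim N(0,\Sigma)$, where $\Sigma_{jj}=1/2$ for all $j$, $\Sigma_{1j}=\Sigma_{j1}=-1/\{4(s-1)\}$ for $2\le j\le s$, and all other entries are zero. Then (T2) holds. Since $\|2\Sigma_{SS}-I\|_\infty\le1/2$, the matrix $\Sigma$ is positive definite and $\|\Sigma_{SS}^{-1}\|_\infty\le4$.

Take $\beta_1^*=\underline\rho$ and $\beta_j^*=2\underline\rho$ for $2\le j\le s$. Then $(\Sigma\beta^*)_1=0$, the cancellation known to defeat marginal regression (Genovese et al. 2012). Consequently, $X_1$ and the $X_j$, $j\in C$, are independent, identically distributed, and jointly independent of $Y$.

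If $n\le s^2\log p$, every off-diagonal entry of $\Sigma$ has absolute value at most $\sqrt{\log p/n}$. On (5.13), for large $n$, $A$ is therefore diagonal with positive diagonal entries. For any $\lambda\ge0$, a local minimizer with the correct signs would then require
$$|\mathbf X_1^T\mathbf y|>n\lambda\ge\max_{j\in C}|\mathbf X_j^T\mathbf y|.$$
By exchangeability, the left side exceeds the right side with probability at most $1/(p-s+1)\to0$. ∎
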